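\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Stack}{\textsc{Stack}}
\newcommand{\Mix}{\textsc{Mix}}

\begin{document}

\title{Flow Time plus Energy in Broadcast Scheduling:\\ Optimal Ratios Without Knowing the Speed Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online broadcast scheduling with the objective of total flow time plus energy. Pages have arbitrary known sizes, transmissions may be preempted, and the power function is an arbitrary convex function. Moseley gave a $(1+\eps)$-speed $O(1/\eps^3)$-competitive algorithm that is tuned to $\eps$, and asked whether the tuning can be avoided. We show that with randomization it can. Against an oblivious adversary, a \emph{single} algorithm is $(1+\eps)$-speed $O(1/\eps^2)$-competitive for all $0<\eps\le 1$ at once. More precisely, its ratio is $O(\min\{\kappa,1/\eps\}^2)$ for an explicit parameter $\kappa$ of the power function. We prove a matching lower bound for \emph{every} power function and every $0\le\eps\le1$. This determines exactly when augmentation is needed; without it, the optimal ratio for power $s^\alpha$, $\alpha\ge2$, is $\Theta(\alpha^2/\log^2\alpha)$. The algorithm evaluates offline optima, and we do not bound its running time. When $\eps$ is known, a simple deterministic algorithm attains the same ratio.
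\end{abstract}

\section{Introduction}

A wireless server can save energy in two ways while it has work to do. It can transmit slowly, and it can hold a page back until several clients want it, so that one transmission serves them all. Both make clients wait. Moseley \cite{Moseley10} modeled this tradeoff by adding speed scaling to broadcast scheduling. Requests for pages arrive online, transmitting at speed $s$ takes power $P(s)$ for a convex function $P$, and the cost of a schedule is its total flow time plus its energy.

For some power functions no constant competitive ratio is possible, so one uses resource augmentation. Let $Q(y)$ be the largest speed that the adversary can reach with power $y$. With $1+\eps$ augmentation, the algorithm reaches speed $v(y)=(1+\eps)Q(y)$. The main theorem of \cite{Moseley10} gives, for each $0<\eps\le1$, an algorithm with ratio $O(1/\eps^3)$.

That algorithm takes $\eps$ as a parameter. But a designer knows only the actual transmitter $v$. The number $\eps$ describes a hypothetical competitor, and which competitor gives the most informative guarantee depends on the load. The conclusion of \cite{Moseley10} asks for an algorithm that is independent of $\eps$, or a proof that there is none. It is also natural to ask which power functions need augmentation at all. We answer both questions, the first by a randomized algorithm.

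\medskip
\noindent{\bf Results:} Throughout, page sizes are known and preemption is allowed. Randomized algorithms are measured by their expected cost against an oblivious adversary. Let $\kappa$ be the least positive integer $k$ such that
\begin{equation}\label{eq:kappa}
Q(k^2y)\ \ge\ (1+1/k)\,Q(y)\qquad\text{for all } y\ge1,
\end{equation}
and let $\kappa=\infty$ if there is none. Condition \eqref{eq:kappa} then holds for every $k\ge\kappa$. Put
\[
K=\min\{\kappa,\lceil 1/\eps\rceil\},\qquad\text{with } K=\kappa \text{ when }\eps=0 .
\]
All constants hidden by asymptotic notation are absolute.

\begin{theorem}\label{thm:main}
There is a randomized online algorithm that is given its own speed function $v$, but not $\eps$, and has the following guarantee. For every convex power function and every $0\le\eps\le1$ with $K<\infty$, with $1+\eps$ augmentation it is $O(K^2)$-competitive for total flow time plus energy in broadcast scheduling. In particular it is $O(1/\eps^2)$-competitive for all $0<\eps\le1$ simultaneously. If $\eps$ is given, a deterministic algorithm achieves $O(K^2)$.
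\end{theorem}

\begin{theorem}\label{thm:lower}
For every convex power function and every $0\le\eps\le1$, every randomized online algorithm with $1+\eps$ augmentation has ratio $\Omega(K^2)$ on instances with arbitrary page sizes, even if it knows $\eps$. If $K=\infty$, its ratio is unbounded.
\end{theorem}

So not knowing $\eps$ costs only a constant factor, whatever the power function. As usual in competitive analysis, we place no limit on computation: the randomized algorithm uses optimal offline costs of the requests seen so far. The deterministic one does not.

\begin{corollary}
Without augmentation, a bounded ratio is possible if and only if there is a constant $C$ with $Q(Cy)\ge2Q(y)$ for all $y\ge1$. For $P(s)=s^\alpha$ with $\alpha\ge2$, the optimal deterministic and randomized ratios are then both $\Theta(\alpha^2/\log^2\alpha)$.
\end{corollary}
\begin{proof}
Applying \eqref{eq:kappa} $k$ times gives $C=k^{2k}$. Conversely, \eqref{eq:kappa} holds once $k^2\ge C$. For $s^\alpha$, condition \eqref{eq:kappa} reads $2\ln k\ge\alpha\ln(1+1/k)$, so $\kappa=\Theta(\alpha/\log\alpha)$.
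\end{proof}

\noindent{\bf Relation to Previous Work:} The closest results are those of \cite{Moseley10} and of Bansal, Krishnaswamy and Nagarajan \cite{BKN14}. Their algorithms are tuned to $\eps$. To our knowledge, no scalable broadcast algorithm independent of $\eps$ was known even for a fixed-speed transmitter, which is the special case of constant $Q$.

We borrow several ideas. Setting the power to the number of requests in service is standard \cite{AF07,BCP09}. Ranks that never increase come from the analyses of LAPS \cite{EP09,BKN14}, and J\"ager, Lindermayr and Zondervan \cite{JLZ26} develop them into a general method of monotone prices. The price $x/v(x)$ appears in the potential functions of \cite{GKP10,Moseley10}. Paying for a transmission with waiting time is familiar from TCP acknowledgment \cite{DGS01}. Rounding with one random offset per page is from \cite{BCKN05,BKN14}, and repeating a request just after it is served is the lower bound device of \cite{KPV00}.

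The main new step is a way to guess $\eps$ safely. An algorithm tuned to a large $\eps$ may build a large backlog, and when the guess is lowered there is little spare speed with which to clear it. We therefore let only a small fraction of the schedule follow the guess. The speed saved on that fraction lets the rest follow a simulated transmitter slightly \emph{faster} than our own, which needs no guess. Random rounding turns the small fraction into a small probability, and a wrong guess becomes cheap to abandon.

\medskip
\noindent{\bf Previous Work on Flow Time in Broadcast Scheduling:} At a fixed speed and without augmentation, the ratio for $n$ pages is $\Omega(n)$ for deterministic algorithms \cite{KPV00} and $\Omega(\sqrt n)$ for randomized ones \cite{BCKN05}. Edmonds and Pruhs obtained constant ratios with speed $4+\eps$ \cite{EP03} and then $2+\eps$ \cite{EP09}. Im and Moseley \cite{IM10} reached speed $1+\eps$ for unit pages. The ratios in \cite{BKN14} are $O(1/\eps^3)$ for arbitrary sizes, and $O(1/\eps^2)$ for fractional schedules or, with randomization, for unit pages. For the related model of speed-up curves, Edmonds \cite{Edmonds10} argues that deterministic non-clairvoyant algorithms must depend on $\eps$. Our algorithm is neither deterministic nor non-clairvoyant.

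\medskip
\noindent{\bf Previous Work on Speed Scaling:} For ordinary jobs of known size, Bansal, Chan and Pruhs \cite{BCP09} give a $3$-competitive algorithm for any power function. Theorem~\ref{thm:lower} shows that broadcasting behaves differently already for $s^\alpha$. Non-clairvoyant speed scaling is studied in \cite{CELLMP09,CLL10,IKMP14}. The paper \cite{Moseley10} also has a non-clairvoyant consequence for ordinary jobs. We use page sizes and do not strengthen that consequence.

\section{Preliminaries}

Page $p$ has size $\sigma_p>0$. An instance $I$ is a finite set of requests. Request $j$ asks for page $p(j)$ at time $a_j\ge0$, and $n_p$ is the number of requests for $p$. A \emph{copy} of $p$ is a transmission of the page from beginning to end. Copies may be preempted, several copies of a page may be in progress, and the speed may be divided among copies. A request must hear its page in order. In our algorithms it is served by a single copy that starts no earlier than its arrival. The cost is $G=F+E$, total flow time plus energy.

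A \emph{speed function} is a concave nondecreasing map $[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. This is all that we assume about $Q$. It covers the inverse of every power function allowed in \cite{Moseley10}, as well as bounded and fixed speeds. For the algorithm's speed function $v$, let $g(x)=x/v(x)$ and $g(0)=0$. This is the energy per unit of volume at power $x$.

\begin{proposition}\label{prop:g}
The function $g$ is nondecreasing and subadditive. Also $g(x/c)\le g(x)/c$ for $0<c\le1$, and $g(x)\le g(z)(1+x/z)$ for $z>0$. If $Q\le2v$ and $0\le s\le Q(y)$, then for all $n\ge0$,
\begin{equation}\label{eq:young}
s\,g(n)\ \le\ 2n+s\,g(y)\ \le\ 2(n+y).
\end{equation}
\end{proposition}
\begin{proof}
Concavity makes $v(x)/x$ nonincreasing, so $g$ is nondecreasing. The next three claims follow because $g(x)/x$ is nonincreasing. For \eqref{eq:young}, either $y\le n$ and $s\le2v(n)$, or $g(n)\le g(y)$. Finally $s\,g(y)\le 2v(y)g(y)=2y$.
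\end{proof}

\begin{definition}
The function $v$ \emph{$k$-dominates} $Q$ if $Q\le(1+1/k)v$, and $v(k^2y)\ge(1+1/k)Q(y)$ for all $y\ge1$.
\end{definition}

\begin{proposition}\label{prop:dom}
If $v$ $k$-dominates $Q$, then $Q(y)g(\lambda)\le\frac{k}{k+1}\lambda+2ky$ for all $y\ge1$ and $\lambda\ge0$.
\end{proposition}
\begin{proof}
If $\lambda\ge k^2y$, the left side is at most $\frac k{k+1}\lambda$. If $y\le\lambda<k^2y$, it is at most $(1+\frac1k)\lambda\le\frac k{k+1}\lambda+\frac2k\lambda$. If $\lambda<y$, it is at most $Q(y)g(y)\le2y$.
\end{proof}

A schedule uses a \emph{share} $c$ of the transmitter if at each time it picks an \emph{intensity} $z$, has speed at most $c\,v(z)$, and is charged power $cz$. By concavity,
\begin{equation}\label{eq:share}
\sum_i c_i\,v(z_i)\ \le\ c\,v\Big(\frac1c\sum_ic_iz_i\Big)\qquad\text{whenever }\sum_ic_i\le c .
\end{equation}
Hence schedules whose shares sum to at most $1$ can run together at the sum of their costs.

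\subsection{Fractional Broadcast Scheduling}

A \emph{fractional schedule} for $Q$ consists of a power $y(t)$ and rates $x_p(t)\ge0$ with $\sum_px_p(t)\le Q(y(t))$. For $t\ge a_j$, the \emph{missing fraction} of request $j$ for page $p$ is
\[
q_j(t)=\Big(1-\frac1{\sigma_p}\int_{a_j}^tx_p\Big)^+ .
\]
We set $q_j(t)=0$ for $t<a_j$. The request completes when its missing fraction falls to $0$. Let $\opt_Q(I)$ be the infimum of the costs of such schedules. It is a lower bound on the cost of every true schedule, and it does not decrease when requests are added. We prove our upper bounds against $\opt_Q$.

A \emph{benchmark} is any fractional schedule of finite cost. Its quantities carry a star: $f_j^*$ is the completion time of $j$, $F_j^*=f_j^*-a_j$, and $N^*(t)$ is the number of pending requests.

Consider a family of disjoint nonempty sets of requests, each set for a single page. Call it \emph{separated} if the sets of each page $p$ can be listed as $\Gamma_1,\dots,\Gamma_l$, with first arrivals $s_1\le\dots\le s_l$, so that for $i<l$ all of $\Gamma_i$ arrives by $s_{i+1}$ and the benchmark sends at least $\sigma_p$ of page $p$ in $[s_i,s_{i+1}]$. Write $\sigma_\Gamma$ for the size of the page of $\Gamma$.

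\begin{lemma}\label{lem:sep}
For a benchmark with speed function $Q\le2v$, every separated family satisfies $\sum_\Gamma\sigma_\Gamma\,g(|\Gamma|)\le4G^*$. In particular $\sum_p\sigma_pg(n_p)\le4G^*$.
\end{lemma}
\begin{proof}
Let $j\in\Gamma_i$ minimize $F_j^*$. Then $[a_j,f_j^*]\subseteq[s_i,s_{i+2}]$, where $s_i=\infty$ for $i>l$. Integrating the first inequality of \eqref{eq:young} over $[a_j,f^*_j]$ gives
\[
\sigma_pg(|\Gamma_i|)\le2|\Gamma_i|F_j^*+\int_{s_i}^{s_{i+2}}x_p^*\,g(y^*).
\]
The sum over all sets is at most $2F^*+2\int Q(y^*)g(y^*)\le2F^*+4E^*$.
\end{proof}

\subsection{The Algorithm}

The algorithm has three layers. The first is the deterministic algorithm of Theorem~\ref{thm:main}.

\paragraph{The algorithm $\Stack(v,k)$.}
The algorithm keeps a stack of copies, each carrying a \emph{batch} of requests. Let $\pi(t)$ be the number of requests on the stack. The top copy is transmitted with power $\pi$, and it is popped when it ends. Requests stay on the stack until their own copy is popped.

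A request that has arrived but is not yet in a batch is \emph{waiting}. Waiting requests have distinct positive integer \emph{levels} $\ell_j$. Those with $\ell_j>\pi$ are \emph{active}, and $A(t)$ is their number. Each page has an account, initially $0$. The rules are applied one event at a time.
\begin{enumerate}
\item A new request gets level $\pi+A+1$.
\item Every active request pays into the account of its page at rate $2k$.
\item If page $p$ has $n\ge1$ waiting requests and its account is at least $\sigma_pg(\pi+n)$, push a new copy of $p$ that carries all $n$ of them, and reset the account to $0$.
\item After each push or pop, renumber the waiting requests whose level exceeds the new $\pi$ as $\pi+1,\pi+2,\dots$, keeping their order.
\end{enumerate}
There are at most $3|I|$ events. When the stack is empty all waiting requests pay, so every request is eventually served.

\paragraph{The algorithm $\Mix(k,h)$.}
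This algorithm runs one phase. It receives requests, and then a stop signal at a time $\tau\le\infty$ that it does not know in advance. Let $m=12kh$. It simulates two runs on its requests:
\[
\text{run $0$ is }\Stack\big((1+\tfrac1m)v,\,m\big),\qquad\text{run $1$ is }\Stack\big((1-\tfrac1{4k})v,\,2k\big).
\]
Let $x_p^i$, $y^i$ and $q_j^i$ be the rates, power and missing fractions of run $i$. Define
\[
x_p=(1-\tfrac1h)x_p^0+\tfrac1hx_p^1,\qquad X_p(t)=\int_0^tx_p,\qquad z=2(y^0+y^1/h).
\]
Let $q_j$ be the missing fractions for the rates $x_p$. Since $(1-\frac1h)(1+\frac1m)+\frac1h(1-\frac1{4k})\le1-\frac2m$, inequality \eqref{eq:share} and the convexity of $(\cdot)^+$ give
\begin{equation}\label{eq:mix}
\sum_px_p\le(1-\tfrac2m)\,v(z)\qquad\text{and}\qquad q_j\le q_j^0+q_j^1/h .
\end{equation}

\emph{Before the stop.} Each page draws an independent uniform offset $\beta_p\in(0,\sigma_p]$. Whenever $X_p$ first reaches one of the points $\beta_p,\beta_p+\sigma_p,\beta_p+2\sigma_p,\dots$, a copy of $p$ is \emph{released} into a queue. It carries all requests for $p$ that have arrived and are still unreleased, and it is discarded if there are none. Let $N(t)$ be the number of requests in the queue. The queue is served preemptively, smallest page size first, using share $1-\frac1m$ and intensity $z+N$.

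With probability one, no release coincides with an arrival or with $\tau$. For fixed $t$, write the first of these points beyond $X_p(t)$ as $X_p(t)+u_p(t)\sigma_p$. The $u_p(t)$ are independent and uniform on $(0,1]$, and for $a_j\le t\le\tau$,
\begin{equation}\label{eq:unrel}
j\text{ is unreleased at time }t\iff u_{p(j)}(t)\le q_j(t).
\end{equation}

\emph{After the stop.} The remaining requests form three lists. The first is the queue, whose copies keep their progress. The list $L_0$ holds the unreleased requests with $u_{p(j)}(\tau)\le2q_j^0(\tau)$, and $L_1$ holds the other unreleased requests. Each of $L_0$ and $L_1$ gets one new copy for each page that it needs. Every list is served with share $c=1/(3m)$ at intensity $n/c$, where $n$ is its current number of unserved requests. Flow time and energy both accrue at rate $n$, so
\begin{equation}\label{eq:unit}
\text{a unit of volume costs }2g(n/c).
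\end{equation}
Each list sends its copies one after another, in the order that minimizes its cost.

\paragraph{The main algorithm.}
Condition \eqref{eq:kappa} is unchanged by scaling $Q$, so $v$ determines $\kappa$. Let $Q_k=v/(1+1/k)$ for $k<\kappa$, and $Q_k=v$ for $k\ge\kappa$. In both cases,
\begin{equation}\label{eq:Qk}
Q_k\le v\qquad\text{and}\qquad v(k^2y)\ge(1+1/k)Q_k(y)\quad\text{for } y\ge1 .
\end{equation}
Let $I'$ be the set of requests seen so far. A triple $(D,k,h)$ is \emph{valid} if $D$ is the least number $2^i$, $i\in\mathbb Z$, with $\opt_v(I')\le D$, if $k,h\in\{1,2,4,\dots\}$, and if $\opt_{Q_k}(I')\le Dh^3$. For nonempty $I'$, Lemma~\ref{lem:sep} gives $\opt_v(I')>0$, so valid triples exist.

Requests are examined one at a time. If a request is the first, or makes the current triple invalid, we stop the current phase and begin a new one. Phase $n$ chooses a valid triple $(D_n,k_n,h_n)$ that minimizes $k^3h^4$, and starts a fresh run of $\Mix(k_n,h_n)$. In every case the request is then handed to the current phase only.

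Let $m_n=12k_nh_n$, $d_n=\sqrt{D_nm_n}$ and $S_n=d_1+\dots+d_n$. While phase $n$ is current it uses share $1-1/m_n$. Each stopped phase $i<n$ gets share
\[
c_{i,n}=\min\Big\{\frac1{m_i},\ \frac{d_i}{m_nS_n}\Big\}.
\]
It executes its schedule for after the stop, which was designed for share $1/m_i$, with the same intensities and with its clock slowed to rate $m_ic_{i,n}$. The shares sum to at most $1$. The phases and shares do not depend on the random offsets.

\section{Analysis}

We first bound both the cost of $\Stack$ and the backlog that it holds at any moment. The second bound is smaller than the first by a factor $k$, which is what allows the backlog to be cleared with a small share. We then bound the cost of one phase and sum over the phases.

\subsection{Cost and Backlog of the Stack}

Fix a benchmark for a speed function $Q$ that $v$ $k$-dominates, and run $\Stack(v,k)$. Let $\lambda=\pi+A$. The active levels are always exactly $\pi+1,\dots,\lambda$, and renumbering never raises a level. So a request $j$ that is waiting at time $s$ satisfies
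\begin{equation}\label{eq:level}
\ell_j(s)\le\lambda(s')\qquad\text{for all }s'\in[a_j,s].
\end{equation}
For a batch $B$, let $\pi_B$ be the value of $\pi$ just after $B$ is pushed. Whenever $B$ is on top, $\pi=\pi_B$. Fix a time $t$, and let $\mathrm{rem}_B$ be the unsent volume of the copy of $B$ at that time. With empty maxima equal to $0$, put
\[
R_1=\sum_{B\text{ on the stack}}\mathrm{rem}_B\,g(\pi_B),\qquad
R_2=\sum_p\sigma_p\max\{g(\ell_j(t)): j\text{ waits for }p,\ f_j^*\le t\}.
\]

\begin{lemma}\label{lem:stack}
For every $t$, \ $\frac1{2k+2}\int_0^t\lambda+R_1+R_2\le12k\,G^*$.
\end{lemma}
\begin{proof}
Call the batches pushed by time $t$ \emph{closed}. The requests waiting for a page at time $t$ form an \emph{open} batch. The \emph{window} of a batch runs from its first arrival to its push, or to $t$ if it is open. Windows of the same page have disjoint interiors. For a batch $B$ of page $p$, let
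\[
\Psi_B=\int_{\text{window of }B}x_p^*\,g(\lambda)\,\mathbf 1[N^*\ge1].
\]
Let $\Psi$ be the sum of $\Psi_B$ over all batches, and $\Psi_c$ the sum over closed batches. Proposition~\ref{prop:dom} with $y=y^*+N^*$ gives
\begin{equation}\label{eq:Psi}
\Psi\le\frac k{k+1}\int_0^t\lambda+2kG^*.
\end{equation}
Suppose $j\in B$ is waiting at a time $s\in[f_j^*,t]$. The benchmark sent $\sigma_p$ of page $p$ during $[a_j,f_j^*]$, which lies in the window. By \eqref{eq:level},
\begin{equation}\label{eq:late}
\sigma_p\,g(\ell_j(s))\le\Psi_B .
\end{equation}
Applied to the open batches, this shows $R_2\le\Psi-\Psi_c$.

Next we bound the payments. Call a payment by $j$ \emph{late} if it is made after $f_j^*$. The other payments total at most $2kF^*$. Suppose $j\in B$ makes a late payment at a time $s$ at which no event occurs. Then $\pi(s)<\ell_j(s)$ and rule 3 does not apply. By subadditivity and \eqref{eq:late}, the account is at most
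\[
\sigma_p\,g(\pi(s)+|B|)\le\Psi_B+\sigma_p\,g(|B|).
\]
The account contains everything that $B$ has paid up to time $s$. So the right side bounds the total of the late payments of $B$.

If a batch makes a late payment, the benchmark sends $\sigma_p$ of its page within its window. Such batches therefore form a separated family, and Lemma~\ref{lem:sep} applies. Let $M$ be the total paid by time $t$, and $M_c$ the part paid by closed batches. Since $2kF^*+4G^*\le6kG^*$, we get
\[
M\le\Psi+6kG^*\qquad\text{and}\qquad M_c\le\Psi_c+6kG^* .
\]

A unit of the copy of $B$ takes energy $g(\pi_B)$. By rule 3, $\int_0^t\pi+R_1=\sum_{B\text{ closed}}\sigma_Bg(\pi_B)\le M_c$. By rule 2, $\int_0^tA=M/(2k)$. Adding these bounds and using \eqref{eq:Psi},
\[
\int_0^t\lambda+R_1+R_2\le\Big(1+\frac1{2k}\Big)(\Psi+6kG^*)\le\frac{2k+1}{2k+2}\int_0^t\lambda+12kG^*.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:stack}
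If $v$ $k$-dominates $Q$, then $\Stack(v,k)$ costs at most $144k^2\,\opt_Q(I)$.
\end{corollary}
\begin{proof}
Levels are distinct, so at most $\pi$ waiting requests are inactive. Thus at most $2\pi+A$ requests are unserved, and the power is $\pi$. The cost is at most $3\int\lambda\le3(2k+2)\cdot12kG^*$ for every benchmark.
\end{proof}

Since $(1+\eps)Q$ $K$-dominates $Q$, this proves the deterministic part of Theorem~\ref{thm:main}. The next lemma describes the backlog in a form that suits random rounding.

\begin{lemma}\label{lem:rank}
At any time $t$, the requests that are waiting or on the stack can be given ranks $r_j>0$ with two properties.
\begin{enumerate}
\item For every $x\ge0$, at most $3x$ requests have rank at most $x$.
\item The functions $H_p(u)=\max\{r_j:p(j)=p,\ q_j(t)\ge u\}$, $u>0$, satisfy
\[
\sum_p\sigma_p\int_0^\infty g(H_p(u))\,du\le16kG^* .
\]
\end{enumerate}
\end{lemma}
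\begin{proof}
We use three classes, each with at most $x$ requests of rank at most $x$. It suffices to bound their contributions to the sum separately.

A request in a batch $B$ on the stack gets rank $\pi_B$. Its missing fraction is at most $\mathrm{rem}_B/\sigma_B$, so this class contributes at most $R_1$. A waiting request with $f_j^*\le t$ gets rank $\ell_j(t)$, and this class contributes at most $R_2$.

The third class consists of the waiting requests with $f_j^*>t$. Let $\omega(f)$ be the number of them with $F_j^*\ge f$, and set $r_j=\omega(F_j^*)$. Among those of rank at most $x$, the one with the least $F_j^*$ counts all of them in its rank, so there are at most $x$. For each page take a request $j$ of largest rank in this class. The interval $[a_j,f_j^*]$ contains $t$, so $r_j\le\omega(|s-t|)$ for every $s$ in it. The benchmark sends $\sigma_p$ of the page in this interval. By \eqref{eq:young}, the class contributes at most
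\[
\int Q(y^*(s))\,g\big(\omega(|s-t|)\big)\,ds\le2E^*+4\int_0^\infty\omega\le4G^* .
\]
Lemma~\ref{lem:stack} completes the proof.
\end{proof}

\subsection{Cost of One Phase}

Consider $\Mix(k,h)$ with a fixed input and a fixed stop time $\tau$. A \emph{$p$-busy period} is a maximal subinterval of $[0,\tau]$ during which the queue holds a copy of a page of size at most $\sigma_p$. The following rounding estimate is proved in Appendix~\ref{sec:round}.

\begin{lemma}\label{lem:round}
Fix a page $p$ and a finite time $t\le\tau$ that depends on no offset other than $\beta_p$.
\begin{enumerate}
\item At time $t$, the unsent volume of the queued copies of size at most $\sigma_p$ has expectation $O(m\sigma_p)$.
\item The volume sent in the $p$-busy period containing $t$ (zero if there is none) has expectation $O(m^2\sigma_p)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:phase}
On input $I$ and for any stop time, the expected cost of $\Mix(k,h)$, including the part after the stop, is
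\[
O\Big(m^2\,\opt_v(I)+\frac{k^2}{h}\,\opt_{Q_k}(I)\Big).
\]
\end{lemma}
\begin{proof}
Take benchmarks for $v$ and for $Q_k$ whose costs $G_0$ and $G_1$ are within a factor $2$ of optimal. The speed function of run $0$ $m$-dominates $v$. That of run $1$ $2k$-dominates $Q_k$, by \eqref{eq:Qk} and the inequalities
\[
(1+\tfrac1{2k})(1-\tfrac1{4k})\ge1,\qquad(1-\tfrac1{4k})(1+\tfrac1k)\ge1+\tfrac1{2k}.
\]
By Corollary~\ref{cor:stack}, the two runs cost $O(m^2G_0)$ and $O(k^2G_1)$. We bound four parts of the cost.

\emph{Unreleased requests and energy before the stop.} By \eqref{eq:mix} and \eqref{eq:unrel}, the expected total time that requests spend unreleased is at most $\sum_j\int(q_j^0+q_j^1/h)$. Here $\int q_j^i$ is at most the flow time of $j$ in run $i$. The energy is at most $\int z+\int_0^\tau N$. Apart from $\int_0^\tau N$, these terms are $O(m^2G_0+k^2G_1/h)$.

\emph{The queue before the stop.} We show that $\Ex\int_0^\tau N=O(m^2G_0)$. Partition the requests of each page using the benchmark for $v$: repeatedly take the earliest remaining request $j$, and group all remaining requests that arrive before $f_j^*$. The groups form a separated family. Let $b_\Gamma$ be the last arrival in group $\Gamma$. The benchmark completes no request of $\Gamma$ before $b_\Gamma$. So the time that requests spend in the queue before the last arrival of their group totals at most $G_0$.

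Call $\Gamma$ \emph{live} at time $t$ if $t\ge b_\Gamma$ and $\Gamma$ has a request in the queue. Let $N'\le N$ count the queued requests of live groups. When $N'>0$ the speed $s$ is at least $v(N')/2$, so
\[
N'\le2s\,g(N')\le2s\sum_{\Gamma\text{ live}}g(|\Gamma|).
\]
A group for page $p$ is live only within two $p$-busy periods: the one containing $b_\Gamma$, and the one containing the first release of $p$ after $b_\Gamma$, if any. Both times depend only on $\beta_p$. Lemmas~\ref{lem:round} and~\ref{lem:sep} give
\[
\Ex\int_0^\tau N'\le O(m^2)\sum_\Gamma\sigma_\Gamma\,g(|\Gamma|)=O(m^2G_0).
\]
If $\tau=\infty$ we are done, so let $\tau$ be finite.

\emph{The queue after the stop.} Consider the order by increasing page size. The queued requests for $p$ are served within volume $V_p$, the volume in part 1 of Lemma~\ref{lem:round} at time $\tau$. By \eqref{eq:unit} and Proposition~\ref{prop:g}, the cost is at most $\frac2c\sum_pg(n_p)V_p$. Its expectation is $O(m^2)\sum_p\sigma_pg(n_p)=O(m^2G_0)$.

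\emph{The lists $L_0$ and $L_1$.} Put $\phi_0=2$ and $\phi_1=2/h$, and write $u_p=u_p(\tau)$. By \eqref{eq:mix} and \eqref{eq:unrel},
\[
L_i\subseteq T_i:=\{j:u_{p(j)}\le\phi_i\,q_j^i(\tau)\}\qquad(i=0,1).
\]
It suffices to bound the cost of serving $T_i$ in some order. Take the ranks of Lemma~\ref{lem:rank} for run $i$ at time $\tau$. The largest rank of a request for $p$ in $T_i$ is $\hat H_p=H_p(u_p/\phi_i)$. Send the pages with $\hat H_p>0$ in order of decreasing $\hat H_p$.

While $p$ is sent, at most $n_p+Y_p$ requests are unserved, where $Y_p$ counts the requests of $T_i$ for other pages that have rank at most $\hat H_p$. Each request for another page lies in $T_i$ with probability at most $\phi_i$, independently of $u_p$. Hence $\Ex[Y_p\mid u_p]\le3\phi_i\hat H_p$. By Proposition~\ref{prop:g},
\[
g\Big(\frac{n_p+Y_p}c\Big)\le\frac{g(n_p)}c+g(\hat H_p)\Big(1+\frac{Y_p}{c\hat H_p}\Big).
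\]
Also $\Ex\,g(\hat H_p)\le\phi_i\int_0^\infty g(H_p(u))\,du$. By \eqref{eq:unit}, the expected cost is at most
\[
\frac2c\sum_p\sigma_pg(n_p)+2\Big(1+\frac{3\phi_i}c\Big)\phi_i\sum_p\sigma_p\int_0^\infty g(H_p(u))\,du .
\]
The first term is $O(mG_0)$. Both runs have speed functions at most $2v$, so our $g$ is at most twice theirs, and Lemma~\ref{lem:rank} bounds the last sum. For $i=0$ the second term is $O(m)\cdot O(mG_0)$. For $i=1$ we have $3\phi_1/c=216k$, so it is $O(k)\cdot\frac2h\cdot O(kG_1)$.
\end{proof}

\subsection{Summing over the Phases}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The triple of phase $i$ is valid after the last request given to that phase. So the input $I_i$ of the phase satisfies $\opt_v(I_i)\le D_i$ and $\opt_{Q_{k_i}}(I_i)\le D_ih_i^3$. By Lemma~\ref{lem:phase}, its expected cost without slowing is $O(D_im_i^2)=O(m_id_i^2)$.

Slowing leaves the energy unchanged. It multiplies the flow time after the stop by at most
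\[
\max_{n>i}\frac1{m_ic_{i,n}}\le1+\sum_{n>i}\frac{m_nS_n}{m_id_i}.
\]
The total expected cost is therefore
\begin{equation}\label{eq:total}
O\Big(\sum_im_id_i^2+\sum_id_i\sum_{n>i}m_nS_n\Big)=O\Big(\sum_nm_nS_n^2\Big).
\end{equation}

Only now do we fix $\eps$, and with it $Q=v/(1+\eps)$. Let $\bar k<2K$ be the least power of two that is at least $K$, and let $B=\opt_Q(I)$. Either $\bar k\ge\kappa$ or $\bar k\ge1/\eps$, so $v\ge Q_{\bar k}\ge Q$. Thus $\opt_v(I')\le\opt_{Q_{\bar k}}(I')\le B$ for every prefix $I'$, and every $D_n$ is at most $2B$.

Fix a value $D$ that occurs, and let $\bar h$ be the least power of two that is at least $(2B/D)^{1/3}$. The triple $(D,\bar k,\bar h)$ is valid whenever a phase with $D_n=D$ begins. By the choice of triple, every such phase has
\[
k_nh_n^{4/3}\le\mu_D:=\bar k\,\bar h^{4/3}=O\big(\bar k\,(B/D)^{4/9}\big).
\]
A triple that has ceased to be valid never becomes valid again, so these phases use distinct pairs $(k,h)$. Summing two geometric series, first over $k$ and then over $h$,
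\[
\sum_{n:D_n=D}\sqrt{m_n}=\sum_{h=1,2,4,\dots}O\Big(\sqrt{\mu_D\,h^{-1/3}}\Big)=O(\sqrt{\mu_D}).
\]
Squaring gives $\sum_{n:D_n=D}m_n=O(\mu_D)$. Since $D$ ranges over powers of two and never decreases,
\[
S_n^2=O\Big(\Big(\sum_{D\le D_n}\sqrt{D\mu_D}\Big)^2\Big)=O\big(\bar k\,B^{4/9}D_n^{5/9}\big).
\]
So \eqref{eq:total} is $O\big(\sum_{D\le2B}\bar k^2B^{8/9}D^{1/9}\big)=O(K^2B)$.
\end{proof}

\section{Lower Bound}

We first give an adversary that keeps only two requests pending at speed $1$. An online schedule must either run faster on average or keep many requests pending.

\begin{lemma}\label{lem:lower}
Let $m\ge8$ be an integer. Consider any deterministic online rule that chooses rates $x_p(t)$, with total speed $s(t)$. There are an instance and a time $T$ with the following properties. A speed-$1$ schedule of whole copies serves all requests by time $T$, with at most two pending at any time. For the online rule,
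\[
\mathcal E:=\int_0^T(s-1)^+\le\frac T{100m}\qquad\text{implies}\qquad\int_0^T\sum_jq_j\ge\frac{m^2T}{25}.
\]
\end{lemma}
\begin{proof}
For $i=1,\dots,m+1$, the server stores sufficiently many pages of \emph{type} $i$, of size $\sigma_i=8^{-i}$. The \emph{residue} of a page $p$ is $\sigma_pq_j(t)$ for its latest request $j$, or $0$ if it has none. Let $U_i(t)$ be the total residue of the pages of type at least $i$. Since $\sum_{i\le l}1/\sigma_i\le\frac8{7\sigma_l}$,
\begin{equation}\label{eq:U}
\sum_jq_j(t)\ge\frac78\sum_{i=1}^m\frac{U_i(t)}{\sigma_i}.
\end{equation}

\emph{The instance.} It consists of consecutive rounds. The type of a round is the least $i\le m$ with $U_i<m\sigma_i/4$ just before it starts, or $m+1$ if there is none. A round of type $i$ has $m$ slots of length $\sigma_i$. Two fresh pages of type $i$ are requested at the start of slot $1$, and one more at the start of each of the slots $2,\dots,m-1$. At the start of slot $m$, the page of least residue among these $m$ is requested again. The round is \emph{eager} if that residue was at most $\sigma_i/2$, and \emph{lazy} otherwise. We stop at the first end of a round at a time $T\ge10m^2$.

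The offline schedule sends the other $m-1$ pages in order of arrival, and sends the repeated page in the last slot. It always has two requests pending.

Let the \emph{excess} of a round be the integral of $(s-1)^+$ over it. At every moment of a round, the fresh volume requested in it is at least the elapsed time. Hence:
\begin{itemize}
\item[$(*)$] During a round of type at least $i$, the value $U_i$ never falls below its starting value minus the excess of the round.
\end{itemize}
Call a round \emph{low} if its type is at most $m$. Assuming $\mathcal E\le T/(100m)$, we show that low rounds take at most half of the time.

\emph{Eager low rounds.} For $l\le m$, the total residue of type $l$ grows only in rounds of type $l$, and these start with it below $m\sigma_l/4$. So it never exceeds $\frac54m\sigma_l$. At the start of the last low round, say of type $i$, we have $U_1\le\sum_{l<i}\frac54m\sigma_l+U_i\le m/4$. In an eager round of type $l$, the repeated request adds at least $\sigma_l/2$ to $U_1$ beyond the bound in $(*)$, and the round has length $m\sigma_l$. So the eager rounds before the last low round have total length at most $2m(m/4+\mathcal E)$. The last low round has length at most $m/8$.

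\emph{Lazy low rounds.} A lazy round of type $i\le m$ with excess $e$ ends with $U_i\ge m\sigma_i/2-\sigma_i-e\ge\frac38m\sigma_i-e$. Consider the next round of type at most $i$.
\begin{itemize}
\item Suppose it has type $i$. By $(*)$, the excess from the start of the lazy round to the start of this round is at least $m\sigma_i/8$. For fixed $i$ these intervals are disjoint. So such lazy rounds have total length at most $8\mathcal E$ per type, and $8m\mathcal E$ in all.
\item Suppose it has type $l<i$. A round of type $l$ plays this role for at most one round of each larger type. So such lazy rounds have total length at most $T/7$.
\item Suppose there is no such round. This happens at most once per type, for a total length of at most $m/7$.
\end{itemize}
Altogether, low rounds take time at most $m^2/2+10m\mathcal E+T/7+m/3<T/2$.

Rounds whose excess exceeds their length take time at most $\mathcal E\le T/10$. So for time at least $2T/5$ we are in a round of type $m+1$ with excess at most $m\sigma_{m+1}$. Throughout such a round, $(*)$ gives $U_i\ge m\sigma_i/8$ for all $i\le m$. By \eqref{eq:U}, $\sum_jq_j\ge m^2/10$ at these times.
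\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On a single request, any algorithm pays at least $\sigma_pg(1)/4$ by Lemma~\ref{lem:sep}. The adversary pays at most $2\sigma_p/Q(1)\le4\sigma_pg(1)$. So the ratio is $\Omega(1)$, and it suffices to prove a bound of $\Omega(k^2)$ for each integer $k$ with $4800\le k<K$.

For such $k$ we have $\eps\le1/k$, and some $y\ge1$ satisfies $Q(k^2y)<(1+1/k)Q(y)$. Choose the unit of volume so that $Q(y)=1$. By concavity, the slope of $Q$ beyond $k^2y$ is at most $\frac{1/k}{(k^2-1)y}\le\frac2{k^3y}$. So for all $z\ge0$,
\begin{equation}\label{eq:flat}
v(z)\le\Big(1+\frac1k\Big)\Big(1+\frac1k+\frac{2z}{k^3y}\Big)\le1+\frac3k+\frac{3z}{k^3y}.
\end{equation}

Fix a randomized algorithm. We may assume that its expected cost is finite on every instance. Give it $\lceil y\rceil$ duplicates of each request. Its \emph{expected} rates depend only on past requests, so they form a deterministic online rule. Apply Lemma~\ref{lem:lower} to this rule with $m=\lfloor k/600\rfloor$. The resulting instance does not depend on the algorithm's coins. The adversary runs at power $y$ and pays at most $(2\lceil y\rceil+y)T\le5yT$.

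If the expected energy of the algorithm exceeds $k^2yT$, we are done. Otherwise \eqref{eq:flat} gives $\mathcal E\le6T/k\le T/(100m)$. A request cannot be served before $\sigma_p$ of its page has been sent since its arrival. By Markov's inequality, it is unserved at time $t$ with probability at least its missing fraction under the expected rates. The expected flow time is thus at least $y\,m^2T/25=\Omega(k^2yT)$.
\end{proof}

\section{Conclusion}

For broadcast scheduling with flow time plus energy, we have determined the optimal competitive ratio up to a constant factor for each power function and each $0\le\eps\le1$. One randomized algorithm attains it for all $\eps$ together. Randomness is essential to our analysis of a phase, and we do not know whether a deterministic scalable algorithm can be independent of $\eps$. It would also be useful to have such an algorithm that does not evaluate offline optima. Finally, our lower bound uses many page sizes, and it leaves open the best ratio for pages of equal size.

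\begin{thebibliography}{99}\small
\bibitem{AF07} S. Albers and H. Fujiwara. Energy-efficient algorithms for flow time minimization. \emph{ACM Trans. Algorithms}, 3(4), 2007.
\bibitem{BCP09} N. Bansal, H.-L. Chan, and K. Pruhs. Speed scaling with an arbitrary power function. In \emph{SODA}, 2009.
\bibitem{BCKN05} N. Bansal, M. Charikar, S. Khanna, and J. Naor. Approximating the average response time in broadcast scheduling. In \emph{SODA}, 2005.
\bibitem{BKN14} N. Bansal, R. Krishnaswamy, and V. Nagarajan. Better scalable algorithms for broadcast scheduling. \emph{ACM Trans. Algorithms}, 11(1), 2014.
\bibitem{CELLMP09} H.-L. Chan, J. Edmonds, T.-W. Lam, L.-K. Lee, A. Marchetti-Spaccamela, and K. Pruhs. Nonclairvoyant speed scaling for flow and energy. In \emph{STACS}, 2009.
\bibitem{CLL10} S.-H. Chan, T.-W. Lam, and L.-K. Lee. Non-clairvoyant speed scaling for weighted flow time. In \emph{ESA}, 2010.
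\bibitem{DGS01} D. Dooly, S. Goldman, and S. Scott. On-line analysis of the TCP acknowledgment delay problem. \emph{J. ACM}, 48(2), 2001.
\bibitem{Edmonds10} J. Edmonds. Every deterministic nonclairvoyant scheduler has a suboptimal load threshold. \emph{Dagstuhl Seminar Proceedings} 10071, 2010.
\bibitem{EP03} J. Edmonds and K. Pruhs. Multicast pull scheduling: when fairness is fine. \emph{Algorithmica}, 36(3), 2003.
\bibitem{EP09} J. Edmonds and K. Pruhs. Scalably scheduling processes with arbitrary speedup curves. In \emph{SODA}, 2009.
\bibitem{GKP10} A. Gupta, R. Krishnaswamy, and K. Pruhs. Scalably scheduling power-heterogeneous processors. In \emph{ICALP}, 2010.
\bibitem{IKMP14} S. Im, J. Kulkarni, K. Munagala, and K. Pruhs. SelfishMigrate: a scalable algorithm for non-clairvoyantly scheduling heterogeneous processors. In \emph{FOCS}, 2014.
\bibitem{IM10} S. Im and B. Moseley. An online scalable algorithm for average flow time in broadcast scheduling. In \emph{SODA}, 2010.
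\bibitem{JLZ26} S. J\"ager, A. Lindermayr, and B. Zondervan. Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681.
\bibitem{KPV00} B. Kalyanasundaram, K. Pruhs, and M. Velauthapillai. Scheduling broadcasts in wireless networks. In \emph{ESA}, 2000.
\bibitem{Moseley10} B. Moseley. Scheduling to minimize energy and flow time in broadcast scheduling. arXiv:1007.3747, 2010.
\end{thebibliography}

\appendix

\section{Rounding the Fractional Schedule}\label{sec:round}

This appendix proves Lemma~\ref{lem:round}. Condition on $\beta_p$, so that $t$ is fixed, and scale volumes so that $\sigma_p=1$. Call a page, or a copy of it, \emph{small} if its size is at most $1$.

The actual speed is random, so we measure time by the deterministic clock $X=\sum_{p'}X_{p'}$, stopped at $\tau$. Each $X_{p'}$ is a continuous nondecreasing function of the clock value. We extend it as a constant outside $[0,X(\tau)]$. For an interval $J$ of clock values, let $Y(J)$ be the total size of the small copies released in $J$, including discarded ones. With $\xi=X(t)$, define
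\[
\Delta=\sup\Big\{Y(J)-\big(1+\tfrac1{2m}\big)|J|\ :\ J\text{ a closed interval containing }\xi\Big\}\ \ge0 .
\]

\begin{lemma}\label{lem:delta}
$\Ex\,\Delta=O(m)$.
\end{lemma}
\begin{proof}
Let $J$ be an interval that is open on the left and closed on the right, and let $X_{p'}(J)$ be the increase of $X_{p'}$ over it. The number of releases of $p'$ in $J$ is $X_{p'}(J)/\sigma_{p'}$ rounded up or down. For $p'\ne p$ the rounding is unbiased. So for a small page $p'\neq p$, the released volume minus $X_{p'}(J)$ has mean $0$, absolute value at most $1$, and variance at most $\sigma_{p'}X_{p'}(J)\le X_{p'}(J)$.

Let $Z(J)$ be the sum of these independent errors. It is additive in $J$, and
\[
Y(J)\le|J|+1+Z(J),\qquad \Ex\,Z(J)^4\le3|J|^2+|J|\le4|J|^2\quad\text{for }|J|\ge1 .
\]
A closed interval $J$ containing $\xi$ lies in some $(\xi-a,\xi+b]$ with integers $a,b\ge0$ and $a+b\le|J|+2$. Hence
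\[
\Delta\le4+\sup_{a}\Big(Z\big((\xi-a,\xi]\big)-\frac a{2m}\Big)+\sup_{b}\Big(Z\big((\xi,\xi+b]\big)-\frac b{2m}\Big).
\]
We bound the second supremum by standard dyadic chaining. The first is treated in the same way.

For $L=2^n$, let $M_L$ be the maximum of $|Z((\xi,\xi+b])|$ over integers $0\le b\le L$. Each such interval is a disjoint union of dyadic blocks, at most one of each length $2^i$. There are $2^{n-i}$ blocks of length $2^i$, so
\[
\|M_L\|_4\le\sum_{i=0}^n\big(2^{n-i}\cdot4\cdot4^i\big)^{1/4}=O(\sqrt L).
\]
Let $L_0$ be the least power of two that is at least $m^2$. The supremum is at most
\[
M_{L_0}+\sum_{L=2L_0,4L_0,\dots}\Big(M_L-\frac L{4m}\Big)^+ .
\]
The first term has expectation $O(m)$. Since $(M-w)^+\le M^4/w^3$ for $w>0$, the term for $L$ has expectation $O(m^3/L)$. These sum to $O(m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
If $t$ lies in no $p$-busy period, both quantities are zero. Otherwise let its busy period have endpoints $t_1$ and $t_2$. During this period only small copies are sent, and all of them were released within it. By \eqref{eq:mix}, the speed is at least $(1-\frac1m)v(z)\ge(1+\frac1m)\sum_{p'}x_{p'}$.

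For part 1, take $J=[X(t_1),X(t)]$. The unsent small volume at time $t$ is at most $Y(J)-(1+\frac1m)|J|\le\Delta$.

For part 2, take $J=[X(t_1),X(t_2)]$. The volume $W$ sent in the period satisfies $(1+\frac1m)|J|\le W\le Y(J)$. Therefore
\[
\Delta\ge W-\frac{1+\frac1{2m}}{1+\frac1m}\,W=\frac W{2(m+1)} .
\]
Both parts now follow from Lemma~\ref{lem:delta}.
\end{proof}

\end{document}
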